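# Learning a Hidden Graph by Pruning Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-detecting query tells whether a chosen set of vertices contains an edge of an unknown graph. Shih [9] proved that a graph with $n$ vertices and $m\ge 1$ edges can be learned adaptively with at most $(2\log n+9)m$ such queries, without knowing $m$. We give a short proof that uses one subroutine: while a list of vertices contains an edge, delete the first vertex that completes one. This subroutine finds a maximal independent set, and it also finds all edges entering that set. Removing the set and repeating learns the graph with at most $(2\lceil\log n\rceil+4)m+1\le(2\log n+7)m$ queries.

## Chapter 1. Introduction

### 1.1. Motivation

Suppose that some pairs in a collection of substances react, and that an experiment on a mixture shows only whether a reaction took place. One would like to identify the reacting pairs with few experiments. This question arises when multiplex PCR is used to close gaps in genome sequencing [4]. The reacting pairs form a graph. The difficulty in learning it is that an edge already discovered makes every later experiment containing both its ends uninformative.

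### 1.2. Mathematical formulation

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. The learner knows $V$, but neither $E$ nor $m$. For any $S\subseteq V$ it may ask for

$$Q(S)=\begin{cases}1&\text{if some edge has both ends in }S,\\0&\text{otherwise.}\end{cases}$$

The learner is *adaptive*: each query may depend on earlier answers. Logarithms have base 2.

Grebinski and Kucherov [6] studied this problem for Hamiltonian cycles, and Beigel et al. [4] for matchings. For a subgraph of a known graph $H$, Johann [8] used $m\log(|E(H)|/m)+O(m)$ queries when $m$ is given, and Hwang [7] used $m\log|E(H)|+O(m)$ when it is not. Angluin and Chen [2] learned general graphs with $O(m\log n)$ queries. Shih [9] obtained $(2\log n+9)m$ by finding a maximal matching, distributing its ends among pairs of independent sets, and searching for three further classes of edges. Chang, Fu and Shih [5] later obtained $m\log n+10m+3n$.

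Beame et al. [3, Section 5.1] gave a short proof of an $O(m\log n)$ bound. They cut the vertex set into independent pieces by binary search, merge the pieces until every two classes are joined by an edge, and run a separate bipartite search on every pair of classes. Adar, Hotam and Levi [1, Appendix A] give a version built from a vertex cover, a coloring and a bipartite search.

Our ingredients come from this literature. The binary search below is essentially the vertex-finding routine of Angluin and Chen, as reproduced in [9]. Splitting off independent sets and charging queries to edges between them is common to [2, 3, 7, 8, 9]. The closest scheme is that of Johann and Hwang, in which a vertex is moved out of a class because it has an edge into that class. (Our account of [7, 8] is from memory.)

The contribution here is a simpler proof of Shih's bound. One deletion loop both builds the independent sets and finds the edges. There is no matching, no merging or recoloring of classes, and no separate bipartite search. The count rests on a single fact: every vertex outside a maximal independent set has a neighbor in it. No result of the cited papers is assumed.

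## Chapter 2. Preliminaries

### 2.1. Notations

A set $S$ is *independent* if $Q(S)=0$, and $G[S]$ is the subgraph induced by $S$. A *list* is a set of vertices in a specified order, and a *prefix* is an initial segment of a list. For $v\notin I$, we write $(v,I)$ for the list obtained by putting $v$ in front of $I$. Throughout,

$$c=\lceil\log n\rceil+1.$$

### 2.2. One algorithm

**Algorithm A. PRUNE($S$)**

1. **while** $Q(S)=1$ **do**
2. &emsp;Find by binary search the shortest prefix $P$ of $S$ with $Q(P)=1$.
3. &emsp;Delete the last vertex of $P$ from $S$.
4. **end while**
5. **Output** $S$

**Lemma 2.2.1.** *The output of PRUNE is independent, and every deleted vertex is adjacent to an earlier vertex of the list that is never deleted. In particular, the first vertex is never deleted. If $d$ vertices are deleted, at most $1+cd$ queries are used.*

**Proof.** The loop stops exactly when the list is independent. When $v$ is deleted, $P$ contains an edge and $P\setminus\{v\}$ does not, so $v$ has a neighbor in $P\setminus\{v\}$. That neighbor is never deleted, because the algorithm never deletes from an independent prefix.

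The length of $P$ has at most $n$ possible values, and a query on the prefix of length $k$ tells whether $|P|\le k$. So line 2 takes at most $\lceil\log n\rceil$ queries. Line 2 is executed $d$ times, and the query in line 1 is asked $d+1$ times. □

## Chapter 3. Main Result

### 3.1. Algorithm

We find a maximal independent set, learn the edges that meet it, and discard it.

**Algorithm 1. LEARN($V$)**

1. $U\leftarrow V$, listed in any order
2. **while** $U\ne\emptyset$ **do**
3. &emsp;$I\leftarrow$ PRUNE($U$), run on a copy of $U$
4. &emsp;**for each** $v\in U\setminus I$, run PRUNE on a new list $(v,I)$ and **report** $vw$ for every deleted vertex $w$
5. &emsp;$U\leftarrow U\setminus I$
6. **end while**

We call one execution of lines 3–5 a *pass*.

### 3.2. Analysis

#### 3.2.1. Query complexity

**Theorem 3.2.1.** *Algorithm 1 learns every graph with $n$ vertices and $m$ edges using at most*

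$$(2\lceil\log n\rceil+4)m+1$$

*queries. For $m\ge1$ this is at most $(2\log n+7)m$, and hence less than $(2\log n+9)m$.*

**Proof.** We use Lemma 2.2.1 throughout. In line 4, the vertices deleted from $(v,I)$ are exactly the neighbors of $v$ in $I$. Indeed, $v$ survives and the output is independent, so all these neighbors are deleted. Conversely, a deleted vertex has a neighbor in the list, which must be $v$ because $I$ is independent.

Thus a pass reports exactly the edges of $G[U]$ that meet $I$, and then removes the nonempty set $I$. So the algorithm terminates, having reported every edge exactly once.

Consider a pass that reports $e$ edges, and put $r=|U\setminus I|$. Line 3 uses at most $1+cr$ queries. The $r$ calls in line 4 make $e$ deletions in all, so they use at most $r+ce$ queries. Every vertex of $U\setminus I$ has a neighbor in $I$, and therefore $r\le e$.

The last pass has $r=0$ and uses one query. Every other pass has $1\le r\le e$ and uses at most

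$$1+cr+r+ce\le(2c+2)e$$

queries. Summing over the passes gives $(2c+2)m+1=(2\lceil\log n\rceil+4)m+1$. The final assertion follows from $\lceil\log n\rceil\le\log n+1$. □

**Remark.** When $m=0$, the algorithm asks one query. For $n\ge2$ no algorithm can ask fewer, so the bound in [9] must also be read with $m\ge1$.

**Example 3.2.2.** Let $V=(1,\dots,6)$ and $E=\{12,13,23,24,45\}$.

| Pass | $U$ | $I$ | Edges reported | $r$ | $e$ |
|---|---|---|---|---|---|
| 1 | $1,2,3,4,5,6$ | $1,4,6$ | $21,24,31,54$ | 3 | 4 |
| 2 | $2,3,5$ | $2,5$ | $32$ | 1 | 1 |
| 3 | $3$ | $3$ | none | 0 | 0 |

#### 3.2.2. Graphs with many edges

Changing one line also gives the later bound of Chang, Fu and Shih [5], with smaller constants.

**Corollary 3.2.3.** *A hidden graph can be learned with at most $(\lceil\log n\rceil+3)m+n\le m\log n+4m+n$ queries.*

**Proof.** Replace line 3 by a scan: start with $I=\emptyset$, and add each $v\in U$ in turn if $Q(I\cup\{v\})=0$. The result is a maximal independent set of $G[U]$, so correctness and the inequality $r\le e$ hold as before. The first scan costs $n$ queries. Charge each later scan to the preceding pass, which left it $r$ vertices. Together with line 4, each pass is then charged at most $2r+ce\le(c+2)e$ queries. □

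## Concluding remarks

The bound $(2\log n+9)m$ follows from one deletion loop and the inequality $r\le e$, with all rounding included.

Shih [9] also records two side properties of his particular algorithm. Its last stage can be parallelized, and it never uses more than $1+n/2+n\log n+3\binom n2$ queries, compared with $\binom n2$ for testing all pairs. Neither is part of the main bound, and we do not claim them for Algorithm 1. It would be interesting to find an equally short argument that also keeps the number of parallel rounds small.
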